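# The price of sharing the cost: Lower Bounds for Strict Primal-Dual Cost-Sharing and Multicommodity Rent-or-Buy

Claude

*Autonomous unpublished manuscript*

**Abstract**

An α-approximate Steiner forest algorithm with β-strict cost-shares yields an (α+β)-approximation for the *multicommodity rent-or-buy* (MROB) problem. Becchetti, Könemann, Leonardi and Pál obtained α = 2 + 2/(β−2) for 2 < β ≤ 4 by adding a second phase to the primal-dual algorithm of Agrawal, Klein and Ravi (AKR).

We show that the pole at β = 2 is unavoidable for deterministic algorithms whose cost-shares sum to at most the value of the cut LP. Every such algorithm has α = Ω(1/(β−2)), whatever its running time. If each pair is charged only for AKR moats that contain one of its terminals, then α ≥ 1 + 2/(β−2), within an additive 1 of the known bound.

We also prove that no cost-shares of any kind make AKR better than 3-strict. This matches the upper bound of Fleischer, Könemann, Leonardi and Schäfer and improves their lower bound of 8/3. Finally, we show that the 6.828-approximate MROB algorithm of Becchetti et al. has true ratio at least 4+√2 > 5.414.

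## 1 Introduction

An instance of MROB consists of an undirected graph $G=(V,E)$ with costs $c_e\ge0$, a set $R$ of terminal pairs, and a parameter $M\geq 1$. Each pair must be routed along a path; all demands in this paper are one unit. An edge can be bought for $Mc_e$ or rented for $c_e$ per unit of flow. In the Steiner forest problem one only asks for a cheapest edge set that connects every pair. We denote its cost by $\mathtt{opt}_R$.

Gupta, Kumar, Pál and Roughgarden [7] linked the two problems. Their algorithm samples each pair independently with probability $1/M$, buys a Steiner forest for the sample, and rents whatever else is needed. Its analysis rests on the following notion. Write $c_{G|F}(s,t)$ for the $s,t$-distance when the edges of $F$ are free.

**Definition 1** *A Steiner forest algorithm $\mathcal A$ is β-strict if every instance has cost-shares $\chi_{st}$, $(s,t)\in R$, such that*

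1. *$\sum_{(s,t)\in R}\chi_{st}\le \mathtt{opt}_R$, and*
2. *$c_{G|F}(s,t)\le\beta\chi_{st}$ for each $(s,t)\in R$, where $F=\mathcal A(R\setminus\{(s,t)\})$.*

If $\mathcal A$ is α-approximate and β-strict, the sampling algorithm is an (α+β)-approximation [7].

Becchetti et al. [3] designed a two-phase algorithm $\mathtt{AKR}_2$ with a parameter $\gamma\ge1/2$. Its first phase is the 2-approximate primal-dual algorithm $\mathtt{AKR}$ of [1]. They proved that $\mathtt{AKR}_2$ is $(2+2\gamma)$-approximate and $(2+1/\gamma)$-strict. This gives the trade-off

$$\alpha=2+\frac{2}{\beta-2}\qquad(2<\beta\le4), \tag{1}$$

and a $(4+2\sqrt2)$-approximation for MROB at $\gamma=1/\sqrt2$.

Later, Fleischer et al. [4] found different cost-shares for which $\mathtt{AKR}$ itself is 3-strict, and obtained a 5-approximation. They also showed that $\mathtt{AKR}$ is not β-strict for any $\beta<8/3$. This is the earlier result closest to ours. Their work leaves open the exact strictness of $\mathtt{AKR}$, and it does not improve (1) for $\beta<3$.

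**Our Contribution.** We study how far (1) can be improved by changing the algorithm, the cost-shares, or both.

Call cost-shares *LP-bounded* if their sum never exceeds the value of the undirected cut relaxation (LP) of Section 2. The shares of [3] and [4] are LP-bounded, since they sum to at most the dual value computed by $\mathtt{AKR}$.

**Theorem 1** *If a deterministic α-approximate Steiner forest algorithm is β-strict with LP-bounded cost-shares, then*
$$\beta\ge2+\frac1{10\alpha+4}.$$

There is no assumption on how the algorithm works or on its running time. In particular, the recent techniques for approximating Steiner forest below 2 [2, 8] cannot avoid this bound. Since $\alpha\ge1$, the theorem gives $\alpha\ge1/(14(\beta-2))$. Together with (1) we obtain:

**Corollary 1** *For $2<\beta\le4$, the best approximation ratio of a deterministic algorithm with β-strict LP-bounded cost-shares is $\Theta(1/(\beta-2))$. For $\beta\le2$ no such algorithm has a constant ratio.*

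For shares of the type used in [3] we also determine the leading constant. Let $y$ be the dual solution computed by $\mathtt{AKR}(R)$. Call cost-shares *moat-bounded* if
$$\chi_{st}\le\sum_{U:\,U\cap\{s,t\}\ne\emptyset}y_U\qquad\text{for all }(s,t)\in R.$$
This covers every rule that divides the growth of a moat among the terminals inside it. One example is the rule of [3], which charges an oldest terminal. Another is the *equal split*, which divides $y_U$ evenly among the pairs that $U$ separates.

**Theorem 2** *Suppose a deterministic α-approximate Steiner forest algorithm is β-strict with moat-bounded cost-shares. Then $\beta>2$ and*
$$\alpha\ge\max\Big\{2,\;1+\frac2{\beta-2}\Big\},$$
*and hence $\alpha+\beta\ge3+2\sqrt2>5.828$. If no share exceeds its value under the equal split, then $\alpha\ge2+2/(\beta-2)$.*

Next we fix the first phase of $\mathtt{AKR}_2$ and allow arbitrary cost-shares.

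**Theorem 3** *$\mathtt{AKR}$ is not β-strict for any $\beta<3$.*

By [4], the strictness of $\mathtt{AKR}$ is therefore exactly 3. As its approximation ratio is exactly 2, the best bound of the form α+β for $\mathtt{AKR}$ is exactly 5. The previous lower bound was 14/3.

Our last result concerns the actual cost of the MROB solution.

**Theorem 4** *For every $\gamma>0$, the sampling algorithm with subroutine $\mathtt{AKR}_2$ has approximation ratio at least $4+2\gamma$.*

Thus no analysis can bring the guarantee of [3] at $\gamma=1/\sqrt2$ below $4+\sqrt2$. At this setting the second phase makes the worst case strictly worse than the 5 achieved without it.

These results have limits. Theorems 1 and 2 do not cover randomized algorithms that are strict only in expectation. Theorem 1 does not cover shares whose sum exceeds the LP value. Theorem 3 restricts the α+β analysis, and does not determine the true MROB ratio obtained with $\mathtt{AKR}$.

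Our constructions use some familiar ingredients: half-integral cycles from the integrality gap of (LP), and slightly expensive stars from the tight example for the spanning tree heuristic. Choosing terminals at random among many copies is in the spirit of the lower bounds of Immorlica, Mahdian and Mirrokni [9] for cross-monotonic cost-sharing.

**Organization of this paper.** Section 2 fixes the relaxation and the algorithm $\mathtt{AKR}$. Section 3 proves Theorem 2 and then extends its construction to prove Theorem 1. Sections 4 and 5 prove Theorems 3 and 4.

## 2 The Steiner forest relaxation and Algorithm AKR

A set $U\subseteq V$ *separates* a pair if it contains exactly one of its terminals. Let $\mathcal U$ be the family of sets that separate some pair of $R$, and let $\delta(U)$ be the set of edges leaving $U$. The cut relaxation is

$$\mathtt{lp}_R=\min\Big\{\sum_e c_ex_e\;:\;\sum_{e\in\delta(U)}x_e\ge1\ \ \forall U\in\mathcal U,\ \ x\ge0\Big\}. \tag{LP}$$

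Its dual maximizes $\sum_{U\in\mathcal U}y_U$ over $y\ge0$, subject to the *load* $\sum_{U:e\in\delta(U)}y_U$ of each edge $e$ being at most $c_e$. An edge is *tight* if its load equals its cost.

$\mathtt{AKR}$ starts with $y=0$. The *moats* are the connected components of the graph of tight edges. A moat is *active* if it separates a pair, and a terminal is active if its mate is in another moat. The variables of all active moats grow at unit rate. Edges that become tight together are processed one at a time.

When a tight edge joins two active moats, the algorithm buys a shortest tight path from an active terminal of one to an active terminal of the other. When an active moat reaches an inactive one, the two merge and nothing is bought. The run ends when no moat is active. Note that an edge inside a moat receives no further load.

We say that an edge set *touches* the endpoints of its edges. For a deterministic algorithm $\mathcal A$ and $r=(s,t)\in R$, define the *rent* of $r$ as
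$$\rho_r(R)=c_{G|\mathcal A(R\setminus\{r\})}(s,t).$$
Summing the second condition of Definition 1 shows that a β-strict algorithm satisfies
$$\sum_{r\in R}\rho_r(R)\le\beta\cdot\mathtt{opt}_R. \tag{2}$$
If the shares are LP-bounded, then (2) holds with $\mathtt{lp}_R$ in place of $\mathtt{opt}_R$.

## 3 A lower-bound on the trade-off

In this section $\mathcal A$ is deterministic, α-approximate and β-strict. Both constructions place many small groups of terminals far from two vertices $v$ and $\bar v$. It is expensive to join all groups to $v$ or $\bar v$. If two groups are left out, we add a new pair next to them.

### 3.1 A simple case: Moat-bounded cost-shares

**Proof of Theorem 2:** Fix $D>1$ and $n\ge2$. Take vertices $v,\bar v,a_1,\dots,a_n$, and join each $a_j$ to both $v$ and $\bar v$ by *long* edges of cost $D$. Attach to each $a_j$, by edges of cost 1, a leaf $a_j'$ and more than $\alpha(n+2D)$ further leaves. Let
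$$R^0=\{(v,\bar v)\}\cup\{(a_j,a_j'):1\le j\le n\},\qquad F=\mathcal A(R^0).$$
We have $\mathtt{opt}_{R^0}\le n+2D$. Hence every $a_j$ has a leaf that $F$ does not touch.

Suppose that $F$ contains no long edge at $a_j$ and none at $a_l$, where $j\ne l$. Let $s$ and $t$ be untouched leaves at $a_j$ and $a_l$, and let $R=R^0\cup\{(s,t)\}$. Then $c_{G|F}(s,t)\ge2D+2$.

Consider $\mathtt{AKR}(R)$. The vertex $a_j$ is an active terminal until time $1/2$, when it joins the moat of $s$. The same holds for $a_l$ and $t$. No long edge is tight before time $D/2$, so until then the four long edges at $a_j$ and $a_l$ are loaded from both ends. They become tight at time $D/2$ and the run ends. Thus $\chi_{st}\le D$, and strictness requires $(\beta-2)D\ge2$.

Consequently, if $(\beta-2)D<2$, then $F$ contains at least $n-1$ long edges. It also contains every edge $a_ja_j'$, so
$$\alpha\ge\frac{n+(n-1)D}{n+2D}\longrightarrow1+D\qquad(n\to\infty). \tag{3}$$
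For $\beta\le2$ this holds for all $D>1$, which is impossible. For $2<\beta<4$ we let $D$ increase to $2/(\beta-2)$ and get $\alpha\ge1+2/(\beta-2)>2$.

For $\beta\ge4$ it suffices to show $\alpha\ge2$. We use a variant of the standard chain of small pairs (see [6, Figure 1.2]). Delete $v$, $\bar v$ and their pair, and join $a_1,\dots,a_n$ in a path of unit edges. Now $\mathtt{opt}_{R^0}=n$. Add a pair $(s,t)$ of leaves at $a_1$ and $a_n$ that $\mathcal A(R^0)$ does not touch. The run of $\mathtt{AKR}$ ends at time $1/2$, so $\chi_{st}\le1$. Therefore $\mathcal A(R^0)$ omits at most β path edges and costs at least $2n-1-\beta$. Letting $n\to\infty$ gives $\alpha\ge2$.

In all cases $\alpha+\beta\ge3+(\beta-2)+2/(\beta-2)\ge3+2\sqrt2$.

For the equal split, return to the first graph. Replace each $a_j'$ by $K$ vertices joined by edges of cost 0, and pair each of them with $a_j$. If $F$ has no long edge at $a_j$ or $a_l$, add the pair $(s,t)=(a_j,a_l)$. Its rent is at least $2D$.

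The run again ends at time $D/2$. Until time $1/2$, the moats of $s$ and $t$ each separate $K+1$ pairs. Hence $\chi_{st}\le1/(K+1)+D-1$. If $1<D<\beta/(\beta-2)$, then $\beta(D-1)<2D$, and strictness fails for large $K$. So (3) holds for all such $D$, and $\alpha\ge1+\beta/(\beta-2)=2+2/(\beta-2)$. ■

### 3.2 The general case: LP-bounded cost-shares

General cost-shares can move surplus from the other pairs to $(s,t)$. To prevent this, we build an instance in which the rents together exceed $2\cdot\mathtt{lp}_R$.

Let $n=\lfloor5\alpha\rfloor+2$. The *base graph* has two vertices $v,\bar v$ and $n$ *houses*. House $j$ consists of a cycle $b_j^1b_j^2b_j^3b_j^4$ and a vertex $a_j$ adjacent to $b_j^2$ and $b_j^3$. These six edges have cost 1. For each $j$ there are also two *long* edges $vb_j^1$ and $\bar vb_j^4$ of cost $n$. Let $C$ be the total cost of the base graph. Define
$$R^0=\{(v,\bar v)\}\cup\{(b_j^1,b_j^3),(b_j^2,b_j^4):1\le j\le n\},\qquad R^{jl}=R^0\cup\{(a_j,a_l)\}\quad(j\ne l).$$

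The graph $G$ has $N>4\alpha Cn^2(2n+2)$ copies of each base vertex. Each base edge becomes a complete bipartite graph whose edges have the cost of that edge. A *placement* selects one copy of every base vertex. The selected vertices span a copy of the base graph, and we regard $R^0$ and $R^{jl}$ as sets of pairs of selected vertices.

**Lemma 1** *There is a placement such that, for all $j\ne l$ and all $r\in R^{jl}$, the forest $\mathcal A(R^{jl}\setminus\{r\})$ touches neither terminal of $r$.*

Proof: Select the copies independently and uniformly, and fix $j,l,r$. The forest costs at most $\alpha C$ and each edge costs at least 1, so it touches at most $2\alpha C$ vertices. Each base vertex occurs in at most one pair of $R^{jl}$. The input $R^{jl}\setminus\{r\}$ is therefore independent of the two copies selected for $r$. The probability that the forest touches one of them is at most $4\alpha C/N$. A union bound over the at most $n^2(2n+2)$ triples $(j,l,r)$ finishes the proof. ■

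Fix such a placement.

**Lemma 2** *For all $j\ne l$ we have $\mathtt{lp}_{R^{jl}}\le4n$.*

Proof: The cycle
$$v,\ b_j^1,\ b_j^2,\ a_j,\ b_j^3,\ b_j^4,\ \bar v,\ b_l^4,\ b_l^3,\ a_l,\ b_l^2,\ b_l^1,\ v$$
costs $4n+8$. The 4-cycles of the other houses cost $4(n-2)$ in total. Set $x_e=1/2$ on the edges of all these cycles. Every pair lies on one of the cycles, and a set that separates the pair cuts that cycle at least twice. So $x$ is feasible, and its cost is $4n$. ■

**Lemma 3** *There are $j\ne l$ with $\sum_{r\in R^{jl}}\rho_r(R^{jl})\ge8n+2$.*

Proof: The paths $b_i^1b_i^2b_i^3b_i^4$ in all houses, together with the two long edges at one house, are feasible for $R^0$ and cost $5n$. Hence $\mathcal A(R^0)$ contains at most $\lfloor5\alpha\rfloor=n-2$ long edges. Choose two houses $j,l$ such that none of these edges ends at a copy of a vertex of either house.

A path in $G$ from $a_j$ to $a_l$ starts and ends with unit edges. By Lemma 1, these are not in $\mathcal A(R^0)$. The path also uses a long edge to leave the copies of house $j$, and another to enter the copies of house $l$. Neither is in $\mathcal A(R^0)$. The rent of $(a_j,a_l)$ is thus at least $2n+2$.

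Every other pair $r\in R^{jl}$ has non-adjacent terminals. By Lemma 1, it pays for the first and last edges of any path between them. So $(v,\bar v)$ has rent at least $2n$, and each of the $2n$ pairs inside the houses has rent at least 2. The total is at least $(2n+2)+2n+4n$. ■

**Proof of Theorem 1:** Lemmas 2 and 3 and the LP version of (2) give $8n+2\le4n\beta$. Hence $\beta\ge2+1/(2n)\ge2+1/(10\alpha+4)$. ■

## 4 The strictness of Algorithm AKR

We first construct a gadget in which almost every pair has rent at least 3. We then link many copies of it so that the optimum costs about 1 per pair.

### 4.1 The gadget: A chain that breaks in two

Fix $m\ge5$ and $0<\varepsilon\le1/5$. The gadget $H$ has $2m+8$ vertices. They form $m$ *main* pairs $(s_j,t_j)$, two *left helper* pairs $(\ell_i,\ell_i')$ and two *right helper* pairs $(r_i,r_i')$, where $i\in\{0,1\}$. Helper subscripts are read modulo 2. We write $t_0=s_1$ and $s_{m+1}=t_m$. For $j\ge1$ let
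$$\theta_j=2-2\cdot5^{-j},\qquad\phi_j=2-5^{-j}.$$
These numbers satisfy
$$1<\theta_j<\phi_j<\theta_{j+1}<2\qquad\text{and}\qquad\phi_j+2<2\theta_{j+1}. \tag{4}$$

Each edge of $H$ has a *weight* $w$ and costs $1+\varepsilon w$.

| Type | Edge | Range | Weight |
|---|---|---|---|
| helper | $\ell_i\ell_i'$ and $r_ir_i'$ | $i=0,1$ | $0$ |
| anchor | $s_1\ell_i$ and $t_mr_i$ | $i=0,1$ | $1$ |
| link | $t_js_{j+1}$ | $1\le j<m$ | $1$ |
| chain | $e_j=t_{j-1}s_{j+1}$ | $1\le j\le m$ | $2\theta_j$ |
| left spare | $f_j=t_j\ell_j$ | $1\le j\le m$ | $2\phi_j-1$ |
| right spare | $g_j=s_jr_j$ | $1\le j\le m$ | $3$ |

Put $B_j=\{t_j,s_{j+1}\}$ for $0\le j\le m$, so that $B_0=\{s_1\}$ and $B_m=\{t_m\}$. The edge $e_j$ joins $B_{j-1}$ to $B_j$.

With all pairs present, one moat will absorb $B_1,B_2,\dots$ in order. If a main pair is removed, each half of the chain instead finishes through a spare edge. The second inequality of (4) ensures that both halves finish before they meet.

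**Lemma 4** *Run $\mathtt{AKR}$ on $H$, either with all pairs or with all pairs except $(s_h,t_h)$, where $3\le h\le m-2$. The run ends by time $1/2+2\varepsilon$. In the second case the output $F$ touches neither $s_h$ nor $t_h$, and no component of $(V(H),F)$ contains both a neighbor of $s_h$ and a neighbor of $t_h$.*

Proof: No edge is tight before time $1/2$. At that time exactly the helper edges become tight, and the helper pairs become inactive. From then on we use a clock τ, where the actual time is $1/2+\varepsilon\tau$. We consider $0\le\tau\le2$.

If $(s_h,t_h)$ is absent, an edge at $s_h$ or $t_h$ is loaded from one end only. Its load is at most $1/2+2\varepsilon<1$, so we may ignore it.

For a terminal $u$, let $\lambda_u$ be the amount of clock time in $[0,\tau]$ that $u$ has spent in active moats. An edge $uv$ between terminals in different moats becomes tight when $\lambda_u+\lambda_v$ reaches its weight.

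Always $\lambda_u\le\tau$. Every edge leaving a helper pair has weight at least 1, so a helper cannot enter an active moat before $\tau=1$. For helpers, therefore, $\lambda_u\le\max\{0,\tau-1\}$. It follows that
$$e_j,\ f_j,\ g_j\ \text{ cannot be tight before }\ \theta_j,\ \phi_j,\ 2,\ \text{ respectively.} \tag{5}$$
In both runs the links between terminals become tight at $\tau=1/2$, and the anchors at $\tau=1$. All main terminals are still active at that point.

*All pairs present.* We use induction on $j$. Just before $\theta_j$, the set $B_0\cup\dots\cup B_{j-1}$ and the left helpers form one moat. Both ends of $e_j$ have been in active moats throughout, so $e_j$ becomes tight at $\theta_j$ and the moat absorbs $B_j$. Since $\theta_j<\phi_j$, the edge $f_j$ is then inside a moat and never becomes tight. By (5) no other edge intervenes. The run ends at $\theta_m<2$.

*The pair $(s_h,t_h)$ absent.* Let $X$ consist of the main terminals of index less than $h$ and the left helper pairs. Let $Y$ consist of the main terminals of index greater than $h$ and the right helper pairs. The edges between $X$ and $Y$ are
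$$e_h,\qquad f_j\ (j>h),\qquad g_j\ (j<h).$$
We describe the run without these edges, and then check that none of them becomes tight.

In $X$, the edges $e_1,\dots,e_{h-2}$ become tight as before. This leaves two active moats, $X\setminus\{t_{h-1}\}$ and $\{t_{h-1}\}$. The only edge between them is $f_{h-1}$. Its ends have λ-values τ and $\tau-1$, so it becomes tight at $\phi_{h-1}$. Then $X$ is a single inactive moat.

In $Y$, the only edge at $s_{h+1}$ is $g_{h+1}$. By (5), the moats of $s_{h+1}$ and $t_{h+1}$ stay active until $\tau=2$. For $j=h+2,\dots,m$, the edge $e_j$ becomes tight at $\theta_j$ and joins the active moat of $B_j$ to that of $t_{h+1}$. After $\theta_m$ the moats in $Y$ are $Y\setminus\{s_{h+1}\}$ and $\{s_{h+1}\}$. The right helpers have been in active moats since $\tau=1$. So $g_{h+1}$ becomes tight at $\tau=2$, and the run ends.

By (4), the final values of $\lambda_u+\lambda_v$ on the edges between $X$ and $Y$ are
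$$
\begin{aligned}
e_h:&\quad \phi_{h-1}+2<2\theta_h,\\
f_j\ (j>h):&\quad(\phi_{h-1}-1)+2<2\theta_h-1<2\phi_j-1,\\
g_j\ (j<h):&\quad\phi_{h-1}+1<3.
\end{aligned}
$$
None of these edges becomes tight, so the run is as described.

The only tight spare edges are $f_{h-1}$ and $g_{h+1}$. By parity, they do not meet $\ell_h$ or $r_h$. Each of $\{\ell_h,\ell_h'\}$ and $\{r_h,r_h'\}$ thus has just one tight edge leaving it, namely its anchor. Neither set contains an active terminal after $\tau=0$, so these two anchors are never bought. Every component of $F$ that contains a terminal therefore lies in one of the four sets
$$X\setminus\{\ell_h,\ell_h'\},\qquad\{r_h,r_h'\},\qquad Y\setminus\{r_h,r_h'\},\qquad\{\ell_h,\ell_h'\}.$$
The neighbors $t_{h-2},t_{h-1},r_h$ of $s_h$ lie in the first two sets. The neighbors $s_{h+1},s_{h+2},\ell_h$ of $t_h$ lie in the last two. ■

### 4.2 Lowering the optimum: Many copies of the gadget

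Let $p\ge2m+8$ be a prime, and label the vertices of $H$ by distinct elements of $\mathbb Z_p$. The graph $G$ consists of

- a copy $H_{ab}$ of $H$ for each $(a,b)\in\mathbb Z_p^2$,
- a *hub* $(u,z)$ for each $u\in V(H)$ and $z\in\mathbb Z_p$, and
- a root, joined to every hub by an edge of cost 1.

Vertex $u$ of $H_{ab}$ is joined to the hub $(u,a+bu)$ by a *spoke* of cost $1/2+3\varepsilon$. A hub is adjacent to at most one vertex of each copy. Two different copies share at most one hub, since two distinct lines over $\mathbb Z_p$ meet in at most one point.

Let $R$ contain all pairs of all copies. The spokes and the root edges connect all terminals, so
$$\mathtt{opt}_R\le p^2(2m+8)\Big(\frac12+3\varepsilon+\frac1p\Big). \tag{6}$$

**Lemma 5** *In every copy of $H$, each pair $(s_h,t_h)$ with $3\le h\le m-2$ has rent at least 3 under $\mathtt{AKR}$.*

Proof: Let $F$ be the output of $\mathtt{AKR}$ on $R$ without this pair. No spoke can be tight before time $1/2+3\varepsilon$. Until then the copies run independently, and by Lemma 4 they all finish earlier. Thus $F$ contains only edges inside copies, and it touches neither $s_h$ nor $t_h$.

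An $s_h,t_h$-path through the root pays for two spokes and two root edges, and so pays more than 3. Any other path is a sequence of *steps*, each of which is an edge inside a copy or two spokes at a common hub. A step outside $F$ costs at least 1.

The first and last steps are outside $F$. They are distinct, because $s_h$ and $t_h$ are not adjacent and have different hubs. If the path pays less than 3, all its other steps are in $F$. The first step then ends, and the last step begins, in the same component of $F$. This component lies in a single copy.

If that is the copy of $(s_h,t_h)$, both steps are edges of this copy, contradicting Lemma 4. Otherwise both steps pass through hubs, and two different copies share two hubs. This is also impossible. ■

**Proof of Theorem 3:** If $\mathtt{AKR}$ is β-strict, then (2), (6) and Lemma 5 give
$$\beta\ge\frac{3(m-4)}{(m+4)(1+6\varepsilon+2/p)}.$$
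The right-hand side tends to 3 as $m,p\to\infty$ and $\varepsilon\to0$. ■

The tight edges form a forest in every run above, so the bound does not depend on tie-breaking. It also holds for the Goemans–Williamson version of the algorithm [5], since deleting unnecessary edges cannot decrease a rent.

## 5 A lower-bound for the rent-or-buy algorithm

We recall the second phase of $\mathtt{AKR}_2$ from [3]. The terminals of each tree of the first phase are identified into a super-node. A super-node receives the budget $\mathtt{age}+\gamma\cdot\mathtt{dual}$. Here $\mathtt{age}$ is the time at which the last pair of the tree met, and $\mathtt{dual}$ is the total dual charged to its terminals. Other vertices have budget 0.

Moats are then grown again from zero, each spending its budget as it grows. When two moats with remaining budget are joined by a tight path, the path is bought and their budgets are pooled. The output consists of the edges bought in both phases.

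**Proof of Theorem 4:** Fix $0<\varepsilon<1/2$ and let $q=M=\lceil1/\varepsilon\rceil$. Let $K$ be an integer large enough that $\Lambda=4\gamma(1-\varepsilon)K$ exceeds 4.

The graph has $q$ *clusters*. Each cluster has $KM$ pairs $(s_i,t_i)$ and two further vertices $o_S,o_T$. Write $S$ for its set of vertices $s_i$ and $T$ for its set of vertices $t_i$. The edges are as follows:

- any two vertices of $S$, and any two of $T$, are joined at cost 2;
- every vertex of $S$ is joined to every vertex of $T$ at cost 4;
- $o_S$ is joined to all of $S$, and $o_T$ to all of $T$, at cost $1+\varepsilon$;
- $o_S$ and $o_T$ are joined at cost 4;
- any two $S$-vertices of different clusters are joined at cost Λ.

Buying each edge $o_So_T$ and renting the edges of cost $1+\varepsilon$ gives an MROB solution of cost
$$qM\big(4+2(1+\varepsilon)K\big). \tag{7}$$

The number $k$ of sampled pairs in a cluster has mean $K$ and variance at most $K$. By Chebyshev's inequality, all clusters satisfy $|k-K|\le\varepsilon K$ with probability at least $1-q/(\varepsilon^2K)$. Assume that this event occurs.

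*First phase.* At time 1, the sampled vertices of each $S$ are joined by $k-1$ edges of cost 2, and so are those of each $T$. The vertices $o_S$ and $o_T$ are absorbed later, without any purchase. At time 2 the two moats of a cluster meet, and one edge of cost 4 between sampled terminals is bought. Since $\Lambda>4$, the clusters do not interact. Each yields a tree of cost $4k$ with $\mathtt{age}=2$ and $\mathtt{dual}=2k+2$.

*Second phase.* Each super-node has budget $2+\gamma(2k+2)>\Lambda/2$. No edge between clusters is tight before time $\Lambda/2$. At that time the tight edges between clusters are exactly those joining super-nodes. The algorithm buys $q-1$ of them. Only one moat with a budget remains, so nothing else is bought.

*Rent.* The resulting forest touches only sampled terminals. Every $S$- or $T$-vertex is at distance at least 2 from all other such vertices. A path for an unsampled pair that visits another such vertex therefore pays at least 2 at each end. A path that visits none uses an unbought edge of cost 4. Each cluster has at least $K(M-2)$ unsampled pairs, and each of them pays at least 4.

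The total cost of the algorithm is thus at least
$$M\big(4q(1-\varepsilon)K+(q-1)\Lambda\big)+4qK(M-2).$$
Multiply by the probability of the event above, divide by (7), and let $K\to\infty$. The approximation ratio is at least
$$\frac{2(1-\varepsilon)+2\gamma(1-\varepsilon)(1-1/q)+2(1-2/M)}{1+\varepsilon},$$
which tends to $4+2\gamma$ as $\varepsilon\to0$. ■
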